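# When does an optimal stabilizing control exist without detectability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon optimal stabilization of smooth control-affine systems whose cost also vanishes at finitely many equilibria other than the target. We assume that stabilizing trajectories of bounded cost are uniformly bounded, that bounded motions of zero cost connect equilibria without forming cycles, and that each zero-cost equilibrium has a stabilizable linear part and a hyperbolic Hamiltonian matrix. Suppose that, at each additional equilibrium, the stable eigenvalues of this matrix are nonreal and their decay rates differ by a factor less than two. Then an optimal control exists for all stabilizable initial states outside a set of codimension at least two. For every other spectrum, there is a system in which existence fails on an open set. If the linear parts are controllable and the slowest eigenvalue or conjugate pair is simple, an arbitrarily small change of the state penalty yields a dichotomy: the exceptional set has interior points if some slowest eigenvalue is real, and has codimension at least two otherwise. For the torque-driven pendulum on the cylinder with normalized friction $\delta>0$, a minimum energy swing-up exists from every state except the hanging rest state if and only if $\delta<3/\sqrt2$.

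**Key words.** Optimal control, stabilizability, detectability, stable manifold, saddle-focus.

## 1. Introduction

An infinite horizon optimal control problem (OCP) is usually posed in order to obtain a stabilizing controller. Near the target, the controller is determined by the stable manifold of an associated Hamiltonian system [9, 13]. Continuing this manifold numerically gives controllers for large motions such as pendulum swing-up [5]. Sakamoto [11] proved that, under growth and detectability conditions, an optimal control exists throughout the stabilizable region and the stable manifold covers that region.

In linear theory, detectability can be dropped if convergence to the target is imposed as a constraint. It is enough that the system be stabilizable and the Hamiltonian matrix hyperbolic [16, 17]. Nonlinear systems present a further obstacle, illustrated in [11, §3] by
$$\dot x=-x+x^2+u,\qquad J=\int_0^\infty u^2/2\,dt .$$
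The cost does not detect the equilibrium $x=1$, and the stable manifold covers only $x<1$. We call such an equilibrium *hidden*. Minimizing sequences can stay near it for longer and longer times and lose the terminal constraint in the limit.

This paper asks how many initial states a hidden equilibrium can deprive of an optimal control. Under the compactness, no-cycle and hyperbolicity hypotheses of §2, the answer depends on whether the equilibrium is oscillatory. Theorem 2.8 gives a spectral condition under which the exceptional set has codimension at least two, so that in the plane it consists of the hidden equilibria alone. Theorem 2.9 shows that no other spectrum guarantees even existence almost everywhere. Theorem 3.3 shows that, for controllable linear parts with a simple slowest eigenvalue or pair, only that eigenvalue matters after a small perturbation of the penalty.

The proofs compare two effects of leaving a hidden equilibrium after a long finite time $T$. One is linear in the state and may have either sign. The other is quadratic and decays at twice the slowest rate. Their competition produces the factor two in the spectral condition. It also explains why the threshold for the pendulum in Theorem 4.1 is $3/\sqrt2$ and not the critical damping $2$.

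Related questions have been studied in the Calculus of Variations. For multi-well potentials, minimizing sequences split into chains of connections unless a strict triangle inequality holds [10, 18]. Heymann [4] proves the existence of minimum action curves that are allowed to pass through equilibria, and gives conditions that force such a passage. The closest predecessors of our existence theorem concern scalar fourth order equations, which have a two-dimensional state space. There, oscillation near a saddle-focus is used to construct minimizers [6], including connections between nonconsecutive wells [1]. Optimal paths near a planar focus are also described in the physics literature [14]. To our knowledge, the codimension bound in arbitrary dimension, its sharp spectral range, the dichotomy and the pendulum threshold are new. The frictionless pendulum, for which nonexistence is suggested in [12], has a nonhyperbolic hidden equilibrium and is not covered here.

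In §2 we prove the spectral criterion and its sharpness. In §3 we analyze the unstable manifolds of hidden equilibria and obtain the dichotomy. Pendulums are treated in §4. The Appendix contains three auxiliary lemmas.

## 2. Existence of optimal control

Let the state space be $X=\mathbb R^n$ or $\mathbb T^l\times\mathbb R^{n-l}$. We consider the system
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0,\quad u(t)\in\mathbb R^m, \tag{2.1}$$
and the problem of minimizing
$$J=\int_0^\infty |u|^2/2+h(x)\,dt\qquad\text{subject to }x(t)\to0 . \tag{2.2}$$
Here $f,g,h$ are $C^\infty$, $h\ge0$, $f(0)=0$ and $h(0)=0$.

A *process* is a Carathéodory solution together with its input $u\in L^2_{\rm loc}$. Its cost on an interval $I$ is $J_I$. A process on $[0,\infty)$ is *admissible* if it has finite cost and tends to $0$. Let $V(x_0)\in[0,\infty]$ be the infimum in (2.2), and put
$$U=\{V<\infty\},\qquad \mathcal N=\{x_0\in U\mid\text{the infimum is not attained}\}.$$
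Every process satisfies
$$V(x(s))\le J_{[s,t]}+V(x(t)),\qquad s\le t. \tag{2.3}$$
The associated Hamiltonian system is
$$\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH,\qquad H=p^\top f-\tfrac12|g^\top p|^2+h. \tag{2.4}$$
Let $E=\{x\mid f(x)=0,\ h(x)=0\}$. For $e\in E$, the point $(e,0)$ is an equilibrium of (2.4). A *zero-cost motion* is a bounded solution of $\dot x=f(x)$ on $\mathbb R$ along which $h=0$. We assume the following throughout.

**(A1)** For each compact $K\subset X$ and each $c>0$, the admissible processes that start in $K$ and have cost at most $c$ stay in a common compact set.

**(A2)** The set $E$ is finite. Every zero-cost motion converges to points of $E$ as $t\to\pm\infty$. The nonconstant ones form no cycle, homoclinic loops included.

**(A3)** For each $e\in E$, the pair $(Df(e),g(e))$ is stabilizable, and the linearization of (2.4) at $(e,0)$ has no eigenvalue on the imaginary axis.

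The *hidden equilibria* are the points of $(E\cap U)\setminus\{0\}$. We write $\Lambda_S$ for the stable manifold of $(0,0)$, and $\pi(x,p)=x$.

*Remark 2.1.* The growth conditions of [11, Theorem 2.6] imply (A1). Indeed, they give $\frac d{dt}|x|\le C|x|^\theta(h+|u|^2/2)$ for large $|x|$, with $\theta<1$. Hypothesis (A2) takes the place of zero-state detectability.

Fix $e\in E$. Let $\sigma_e$ be the list of the $n$ stable eigenvalues at $(e,0)$. The *rate* of an eigenvalue is minus its real part, and $\lambda$ denotes the smallest rate. An eigenvalue is *slow* if its rate is less than $2\lambda$, and *fast* otherwise. Choose $a<\lambda$ and $\nu<2a$ so that $\nu$ exceeds every slow rate.

By (A3), the local stable manifold of $(e,0)$ is a graph $p=\nabla S_e(x)$, where $S_e$ is smooth, $S_e(e)=0$ and $H(x,\nabla S_e)=0$. The Jacobian of $f-gg^\top\nabla S_e$ at $e$ has spectrum $\sigma_e$ (see [13] and [17, Chapter 13]). Put $v=u+g^\top\nabla S_e$. In coordinates $z$ centered at $e$, we then have
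$$\dot z=F(z)+G(z)v,\qquad \tfrac12|u|^2+h=\tfrac12|v|^2-\tfrac d{dt}S_e . \tag{2.5}$$
By Lemma A.1, we can choose $z=(z_1,z_2)$ so that, on a ball $\mathcal B_e=\{|z|\le r\}$,
$$F(z)=(A_1z_1,F_2(z)),\qquad d^\top DF\,d\le-a|d|^2,\qquad d_2^\top D_{z_2}F_2\,d_2\le-b|d_2|^2 \tag{2.6}$$
for all $d,d_2$ and some $b>2a$. Here $A:=DF(0)=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the slow eigenvalues and $A_2$ the fast ones. We take the balls $\mathcal B_e$ disjoint.

The difference $d$ of two solutions in $\mathcal B_e$ with the same input $v$ satisfies
$$|d(t)|\le|d(s)|\exp\Big(-a(t-s)+C\int_s^t|v|\Big),\qquad s\le t. \tag{2.7}$$
By the Cauchy–Schwarz inequality, the exponent is bounded above in terms of $\|v\|_{L^2}$.

We also use the standard compactness property proved, for example, within [11, Proposition 2.2]. A sequence of processes with bounded costs in a compact set has a subsequence converging to a process, locally uniformly in $x$ and weakly in $u$. The cost is lower semicontinuous under this convergence.

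### 2.1. Calibrated processes

**Lemma 2.2.** *The function $V$ is upper semicontinuous, so $U$ is open. A process converging to $e\in E$ satisfies $V(x(s))\le J_{[s,\infty)}+V(e)$. In particular, $V\le V(e)+S_e$ on $\mathcal B_e$.*

*Proof.* The input $v=0$ gives $V\le S_0$ on $\mathcal B_0$. Consider a process on $[s,T]$ with $x(T)\in\operatorname{int}\mathcal B_e$. Let $x^\xi$ be the solution with the same input $u$ and $x^\xi(s)=\xi$. The function
$$\Phi(\xi)=J_{[s,T]}(x^\xi,u)+S_e(x^\xi(T)) \tag{2.8}$$
is smooth near $x(s)$. If $e=0$, then $V\le\Phi$. Taking a nearly optimal process and a large $T$ makes $\Phi(x(s))$ arbitrarily close to $V(x(s))$. This proves upper semicontinuity. The second assertion follows by letting $t\to\infty$ in (2.3), and the third by taking $v=0$. ∎

Borrowing a term from weak KAM theory [2], we call a process on $[s,\infty)$ *calibrated* if it converges to some $e'\in E$ and
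$$V(x(s))=J_{[s,\infty)}+V(e')<\infty .$$
Its tails are then calibrated, and (2.3) is an equality along it. The optimal processes are the calibrated ones with $e'=0$.

A *departure* from a hidden equilibrium $e$ is a nonconstant process on $\mathbb R$ that tends to $e$ as $t\to-\infty$, tends to some $e'\in E$ as $t\to\infty$, and satisfies $V(e)=J_{\mathbb R}+V(e')$.

**Proposition 2.3.** *The function $V:X\to[0,\infty]$ is continuous. A calibrated process starts at every point of $U$. Every hidden equilibrium has a departure.*

*Proof.* Let $V_*$ be the lower semicontinuous envelope of $V$.

*Step 1.* Suppose $V_*(x_0)<\infty$. Take admissible processes whose initial points tend to $x_0$ and whose costs tend to $V_*(x_0)$. By (A1), a subsequence converges to a bounded process with $J_{[0,t]}+V_*(x(t))\le V_*(x_0)$ for all $t$. By Lemma A.2, this process tends to some $e\in E$. Hence
$$J_{[0,\infty)}+V_*(e)\le V_*(x_0)\le V(x_0)\le J_{[0,\infty)}+V(e). \tag{2.9}$$

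*Step 2.* Let $e\in E\setminus\{0\}$ with $V_*(e)<\infty$, and take such a sequence for $x_0=e$. Shift each process so that it first reaches $|z|=r/2$ at time $0$, and pass to a limit. If the initial times have a finite limit, extend the limit process backward by rest at $e$.

We obtain a nonconstant process $y$ on $\mathbb R$ that stays in $|z|\le r/2$ for $t\le0$. By Lemma A.2, it runs from $e$ to some $e'\in E$. As in Step 1,
$$J_{\mathbb R}+V_*(e')\le V_*(e).$$
Its input $v$ belongs to $L^2(-\infty,0)$ by (2.5). Apply this input from $z=0$ at time $-T$. By (2.7), the resulting solution $z^T$ stays within $C|y(-T)|$ of $y$ on $[-T,0]$ when $T$ is large. Therefore
$$V(e)\le\tfrac12\int_{-T}^0|v|^2-S_e(z^T(0))+V(z^T(0)).$$
Letting $T\to\infty$ and using Lemma 2.2 gives $V(e)\le J_{\mathbb R}+V(e')$.

*Step 3.* Repeat Step 2 from $e'$ as long as $e'\ne0$. If an equilibrium occurred twice, the intervening processes would have zero cost and form a cycle. So the construction ends at $0$. Adding the inequalities gives $V(e)\le V_*(e)$.

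Thus $V=V_*$ on $E$, and the processes of Step 2 are departures. All inequalities in (2.9) are now equalities, which proves the other two assertions. ∎

By continuity, every process from $e$ to $e'$ satisfies $V(e)\le J_{\mathbb R}+V(e')$, and the tails of a departure are calibrated.

**Lemma 2.4.** *A calibrated process or a departure converging to $e'$ lifts to a solution $(x,p)$ of (2.4) with $u=-g^\top p$ and $H=0$, such that $p=\nabla S_{e'}(x)$ for large $t$. For each $s$ and all small $d$,*
$$V(x(s)+d)\le V(x(s))+p(s)^\top d+C_s|d|^2. \tag{2.10}$$
*A calibrated process that starts at a point of $E$ is constant.*

*Proof.* For large $T$, (2.5) gives
$$V(x(T))=V(e')+S_{e'}(x(T))+\tfrac12\int_T^\infty|v|^2 .$$
Lemma 2.2 forces $v=0$ on $[T,\infty)$. It also shows that $u$ locally minimizes the free endpoint functional $J_{[s,T]}+S_{e'}(x(T))$. The first variation gives $u=-g^\top p$, where $p$ solves the adjoint equation with $p(T)=\nabla S_{e'}(x(T))$. This is (2.4), and $H=0$ at time $T$.

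The function $\Phi+V(e')$, with $\Phi$ as in (2.8), touches $V$ from above at $x(s)$ and has gradient $p(s)$ there. This proves (2.10).

If the process starts at $e\in E$, prepend an interval of rest. The result is still calibrated. On that interval its costate satisfies $\dot p=-Df(e)^\top p$ and $g(e)^\top p=0$. By analyticity, the solution of this linear equation satisfies $g(e)^\top p=0$ for all time. Together with $x\equiv e$ it solves (2.4), so uniqueness gives $x\equiv e$. ∎

For a hidden equilibrium $e$, define on $\mathcal B_e$
$$W=V-V(e)-S_e\le0,\qquad Z_e=\{W=0\}.$$

**Proposition 2.5.** *All hidden equilibria belong to $\mathcal N$, and $U\setminus\mathcal N\subset\pi(\Lambda_S)$. Each $x_0\in\mathcal N$ is the initial state of a solution of (2.4) that converges to $(e,0)$ for some hidden $e$ and satisfies $x\in Z_e$, $p=\nabla S_e(x)$ for large $t$. Consequently, if each $Z_e$ lies near $e$ in a submanifold of codimension at least two, then $\mathcal N$ has Hausdorff dimension at most $n-2$.*

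*Proof.* The first sentence follows from Lemma 2.4. If $x_0\in\mathcal N$, its calibrated process must converge to a hidden equilibrium. Lemma 2.4 and its proof then give the second sentence. Thus $\mathcal N$ is covered by the projections of the images of
$$\{(x,\nabla S_e(x))\mid x\in Z_e\text{ near }e\}$$
under the time $-j$ maps of (2.4), $j\in\mathbb N$. These maps are smooth on their open domains. ∎

### 2.2. Passage near a hidden equilibrium

Fix a hidden equilibrium $e$. Let $q=(q_1,q_2)$ be the covector $p-\nabla S_e$ in the coordinates $z$. Then
$$H=q^\top F-\tfrac12|G^\top q|^2,\qquad v=-G^\top q,\qquad \dot q=-\Big(DF+\sum_iv_iDG_i\Big)^{\!\top}q, \tag{2.11}$$
where the $G_i$ are the columns of $G$.

**Lemma 2.6.** *Let $(y,q)$ be a nonconstant solution of the Hamiltonian system on $(-\infty,0]$ with $y(t)\in\mathcal B_e$, $y(-\infty)=0$ and $v\in L^2$. There is a vector $\beta$ such that, for $t\le0$,*
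$$|y|+|q|=O(e^{at}),\qquad q_1=e^{-A_1^\top t}\beta+O(e^{2at}),\qquad q_2=O(e^{2at}). \tag{2.12}$$
*The constants are uniform when $|q(0)|$ and $\|v\|_{L^2}$ are bounded. If there are no fast eigenvalues, then $\beta\ne0$.*

*Proof.* By (2.6) and (2.11),
$$|q(t)|\le|q(0)|\exp\Big(at+C\int_t^0|v|\Big).$$
The Cauchy–Schwarz inequality shows that $q$ is integrable, and hence so is $v$. The same estimate now gives $q=O(e^{at})$. The bound for $y$ follows from $\frac d{dt}|y|\le-a|y|+C|v|$.

The first component of $F$ does not depend on $z_2$. Hence $\frac d{dt}|q_2|\ge b|q_2|-Ce^{2at}$. Since $b>2a$, backward integration gives $q_2=O(e^{2at})$. It follows that $\dot q_1=-A_1^\top q_1+O(e^{2at})$. Since $\nu<2a$, the limit
$$\beta=\lim_{t\to-\infty}e^{A_1^\top t}q_1(t)$$
exists, and variation of constants gives (2.12).

Suppose that there are no fast eigenvalues and $\beta=0$. Then
$$|q(t)|\le C\int_{-\infty}^te^{\nu(t-s)}|v(s)|\,|q(s)|\,ds .$$
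The finite quantity $N(t)=\sup_{s\le t}e^{-\nu s}|q(s)|$ therefore satisfies $N(t)\le CN(t)\int_{-\infty}^t|v|$. It vanishes for very negative $t$. Hence $q\equiv0$ and $y\equiv0$, a contradiction. ∎

The lemma applies to every departure after a time shift. The next estimate is the main tool of the paper. Its first term is a variational counterpart of the jump in Lin's method [8]. No transversality is needed here, because only an upper bound is sought.

**Proposition 2.7.** *Let $(y,q)$ be a departure from $e$, shifted so that $|y(t)|\le r/2$ for $t\le0$. For all sufficiently small $z$ and all sufficiently large $T$,*
$$W(z)\le\beta^\top e^{A_1T}z_1+CTe^{-2aT}. \tag{2.13}$$

*Proof.* Start from $z$ at time $-T$ and apply the input $v$ of the departure. Write the solution as $y+d$. Since $v$ is integrable, (2.7) shows that the solution stays in $\mathcal B_e$ and that
$$|d(t)|\le Ce^{-a(t+T)},\qquad -T\le t\le0 .$$
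By (2.3), (2.5) and (2.10),
$$W(z)\le\tfrac12\int_{-T}^0|v|^2+W(y(0))+q(0)^\top d(0)+C|d(0)|^2 .$$
Calibration gives $W(y(0))=-\frac12\int_{-\infty}^0|v|^2$. Hence
$$W(z)\le q(0)^\top d(0)+Ce^{-2aT}.$$

When $q^\top d$ is differentiated, the adjoint equation cancels the terms linear in $d$. The first component of $F$ is linear and contributes no remainder. Therefore, by (2.12),
$$\Big|\frac d{dt}\,q^\top d\Big|\le C\big(|q_2|+|q||v|\big)|d|^2\le Ce^{2at}e^{-2a(t+T)}=Ce^{-2aT}.$$
Finally, (2.12) gives
$$q(-T)^\top d(-T)=q(-T)^\top\big(z-y(-T)\big)=\beta^\top e^{A_1T}z_1+O(e^{-2aT}).$$
Integration over $[-T,0]$ proves (2.13). ∎

**Theorem 2.8.** *Assume (A1)–(A3). Suppose that every hidden equilibrium $e$ satisfies*

**(S)** *$\sigma_e$ contains no real number, and its largest rate is less than twice its smallest.*

*Then $\mathcal N$ and $U\setminus\pi(\Lambda_S)$ have Hausdorff dimension at most $n-2$. If $n=2$, then $\mathcal N$ is exactly the set of hidden equilibria.*

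*Proof.* Choose a departure from $e$. There are no fast eigenvalues, so $\beta\ne0$. For small $z\in Z_e$, (2.13) gives
$$\beta^\top e^{AT}z\ge-CTe^{-2aT}$$
for all large $T$. All eigenvalues are nonreal and have rates below $2a$. By Lemma A.3, $\beta^\top e^{AT}z$ vanishes identically in $T$.

The vectors $z$ with this property form a proper $A$-invariant subspace. Its codimension is at least two, since a one-dimensional quotient would carry a real eigenvalue. Proposition 2.5 gives the dimension bounds.

If $n=2$, the subspace is $\{0\}$. The solution in Proposition 2.5 is then the equilibrium $(e,0)$ itself. ∎

Condition (S) is sharp, including the strictness of its inequality.

**Theorem 2.9.** *Let $\sigma$ be the spectrum, with multiplicities, of a real Hurwitz $n\times n$ matrix, and suppose that $\sigma$ violates (S). There is a problem satisfying (A1)–(A3), with $U=\mathbb R^n$ and exactly one hidden equilibrium $e$, such that $\sigma_e=\sigma$ and $\mathcal N$ has interior points.*

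*Proof.* Eigenvalues not used below are supplied by a decoupled, unpenalized system $\dot x'=A'x'+u'$ with $A'$ Hurwitz. This does not affect existence, and we omit it.

*Case 1: $\sigma$ contains a real number $-\mu$.* Take $\dot x=\phi(x)+u$, where $\phi(x)=\mu(x^2-x)$, and $h=0$. We have $u^2/2\ge-2\phi(x)\dot x$. Moving from $\alpha$ down to $\alpha'$ therefore costs at least $2\int_{\alpha'}^\alpha\phi$, which gives (A1). Hypotheses (A2) and (A3) are immediate.

An admissible process from $x_0\ge1$ meets the hidden equilibrium $1$ at a finite time. By Lemma 2.4, it is not optimal.

*Case 2: $\sigma$ contains nonreal $s_1,s_2$ with rates $\lambda$ and $\mu\ge2\lambda$.* On $\mathbb C^2$, with target $(0,4)$, take
$$\dot w_1=s_1w_1+u_1,\qquad \dot w_2=s_2\,\varphi(|w_2|)\,w_2+u_2,$$
$$h=\chi(4|w_2|)\,|w_1|^2+\chi(|w_2|)\,|w_2-4|^2 .$$
Here $\varphi,\chi$ are smooth and take values in $[0,1]$. The function $\varphi$ equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The function $\chi$ vanishes exactly on $[0,1]$ and equals $1$ on $[2,\infty)$.

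The $w_1$-equation is stable and linear, and $\frac d{dt}|w_2-4|^2\le|u|^2+h$ for $|w_2|\ge3$. Thus (A1) holds. The only zero-cost motions are the target and $e=(0,0)$. Both satisfy (A3), and $\sigma_e=\{s_1,\bar s_1,s_2,\bar s_2\}$.

Let $V_1=\min_{|w_2|=1}V(0,w_2)$. The feedback $u=(0,2\mu w_2)$ connects $e$, over $(-\infty,0]$, to any point of this circle at cost $\mu$. By Lemma 2.2, $V(w)\le V(e)\le\mu+V_1$ whenever $|w_2|<1/2$.

Consider an admissible process from such a point with cost at most $\mu+V_1$. Let $T$ be the first time at which $|w_2|=1$. The cost after $T$ is at least $V_1$, since setting $w_1$ and $u_1$ to zero does not increase it. Variation of constants gives
$$\tfrac12\int_0^T|u_2|^2\ge\mu\big(1-|w_2(0)|e^{-\mu T}\big)^2\ge\mu-2\mu|w_2(0)|e^{-2\lambda T}.$$

Put $\tau=1/(8\mu+8V_1)$. Since $\frac d{dt}|w_2|\le|u_2|$, we have $T>\tau$ and $|w_2|\ge1/2$ on $[T-\tau,T]$. On this interval $h\ge|w_1|^2$, and
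$$|w_1(0)|e^{-\lambda T}\le|w_1(t)|+(2\lambda)^{-1/2}\|u_1\|_{L^2(0,T)} .$$
Squaring and integrating gives
$$\int_0^T|u_1|^2/2+h\,dt\ge c|w_1(0)|^2e^{-2\lambda T},$$
where $c>0$ depends only on $\tau$ and $\lambda$. Altogether,
$$J\ge\mu+V_1+e^{-2\lambda T}\big(c|w_1(0)|^2-2\mu|w_2(0)|\big).$$
On the open set $\{|w_2|<1/2,\ 2\mu|w_2|<c|w_1|^2\}$ this is a contradiction. Every admissible process from that set thus costs more than $\mu+V_1\ge V$. ∎

## 3. Unstable manifold analysis at hidden equilibria

In Case 2 above, the optimal way to leave $e$ uses only the fast mode. We now show that this can be removed by a small change of $h$. Throughout this section, $(Df(e),g(e))$ is assumed controllable at each hidden equilibrium $e$.

The controllability Gramian of $(A,G(0))$ on a unit interval is positive definite, and it remains so under small perturbations. Hence there is $\varepsilon_0>0$ with the following property. If $|z|\le\varepsilon_0$ on a unit interval $I$ and $\|v\|_{L^2(I)}\le\varepsilon_0$, then every solution $\eta$ of the linear adjoint equation in (2.11) satisfies
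$$\max_I|\eta|\le C\|G^\top\eta\|_{L^2(I)}. \tag{3.1}$$
In particular, the costate of a departure is determined by the process.

The unstable subspace at $(e,0)$ is $\{z=-\Gamma q\}$, where $\Gamma>0$ solves
$$A\Gamma+\Gamma A^\top+G(0)G(0)^\top=0 .$$
The local unstable manifold $\Lambda^u$ is therefore a graph over $z$ as well as over $q$. On it, $\frac d{dt}|q|>0$ away from the equilibrium. For small $\rho$, each departure crosses the sphere
$$\Sigma_\rho=\Lambda^u\cap\{|q|=\rho\}$$
exactly once. Let $M\subset\Sigma_\rho$ be the set of these crossing points.

Let $J^-(w)$ be the cost of the backward orbit of $w\in\Sigma_\rho$. Then $M$ is the zero set of the continuous function
$$J^-(w)+V(\pi w)-V(e)\ge0 . \tag{3.2}$$
Indeed, at a zero of (3.2), the backward orbit followed by a calibrated process is a departure.

The eigenvalues of rate $\lambda$ are called *leading*. Let $z_0,q_0,\beta_0$ and $A_0$ be the corresponding components of $z_1,q_1,\beta$ and $A_1$. We call a departure *principal* if $\beta_0\ne0$.

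The uniform estimates of Lemma 2.6 show that $\beta$ is continuous on $\Sigma_\rho$. By (2.12), $\beta_0=0$ exactly on the strong unstable manifold associated with the rates greater than $\lambda$. Thus
$$\Sigma_\rho^0=\{w\in\Sigma_\rho\mid\beta_0(w)=0\}$$
is a closed submanifold of dimension at most $n-2$, possibly empty.

We say that $e$ is of *oscillatory type* if no leading eigenvalue is real. It is of *real type* if $-\lambda$ is the only leading eigenvalue and is simple.

**Lemma 3.1.** *Suppose that $e$ is of real type and all its departures are principal. Write $q=(q_0,\hat q)$, and let $0<\gamma<1$. Let $(z^j,q^j)$ be the lifts of optimal processes with $z^j(0)\to0$. Along a subsequence, there are a departure, times $T_j>0$ and a constant $C$ such that*
$$z^j\in\mathcal B_e,\qquad\beta_0q_0^j>0,\qquad|\hat q^j|\le\gamma|q_0^j|,\qquad|q^j|\le C\qquad\text{on }[0,T_j],$$
$$\int_0^{T_j}|z^j|\,dt\le C,\qquad|q_0^j(T_j)|\ge1/C .$$

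*Proof.* Choose $r'\le\min(r/2,\varepsilon_0)$ so that $|W|\le\varepsilon_0^2/2$ on $|z|\le r'$. Let $t_j$ be the first time at which $|z^j|=r'$. Calibration gives $\|v^j\|_{L^2(0,t_j)}\le\varepsilon_0$.

As in Proposition 2.3, the processes shifted by $t_j$ converge along a subsequence to a departure. We have $t_j\to\infty$, since otherwise a nonconstant calibrated process would start at $e$. By (3.1), $q^j(t_j)$ is bounded. The first estimates in the proof of Lemma 2.6 give, on $[0,t_j]$,
$$|q^j(t)|\le Ce^{-a(t_j-t)},\qquad|z^j(t)|\le|z^j(0)|e^{-at}+Ce^{-a(t_j-t)} .$$
Along a further subsequence, the shifted costates converge. By (3.1), their limit is the costate $q$ of the departure.

Put $T_j=t_j-L$. By (2.12), $e^{\lambda L}q(-L)\to(\beta_0,0)$ as $L\to\infty$. For a large fixed $L$ and all large $j$, the vector $q^j(T_j)$ is therefore bounded away from zero and lies in the cone
$$\{\beta_0q_0>0,\ |\hat q|\le\gamma|q_0|\}.$$
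On $[0,T_j]$ we have $\dot q^j=-(A^\top+\Delta_j)q^j$, where $\|\Delta_j\|\le C(|z^j(0)|+e^{-aL})$. The other rates exceed $\lambda$. Hence, in backward time, the derivative of $|\hat q^j|/|q_0^j|$ on the boundary of the cone is at most $-c\gamma+C\|\Delta_j\|$ for some $c>0$. This is negative for large $L$ and $j$, so $q^j$ remains in the cone on $[0,T_j]$. ∎

**Proposition 3.2.**

(i) *If $e$ is of oscillatory type and has a principal departure, then $Z_e$ lies near $e$ in a submanifold of codimension at least two.*

(ii) *If $e$ is of real type and $\beta_0>0$ for every departure, then, for each $\varepsilon>0$, all sufficiently small $z$ with $z_0>\varepsilon|z|$ belong to $\mathcal N$.*

*Proof.* (i) For small $z\in Z_e$, (2.13) and Lemma A.3 give $\beta_0^\top e^{A_0T}z_0\equiv0$. As in Theorem 2.8, this defines a subspace of codimension at least two.

(ii) Otherwise there are optimal processes from points $z^j(0)\to0$ in this cone. Apply Lemma 3.1 with a small $\gamma$. At $t=0$,
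$$(q^j)^\top F(z^j)\le q_0^j\,|z^j|\,(-\lambda\varepsilon+C\gamma)<0,$$
where $C$ is a Lipschitz constant of $F$. But $H=0$ gives $q^\top F=\frac12|G^\top q|^2\ge0$. ∎

**Theorem 3.3.** *Assume (A1)–(A3). Suppose that every hidden equilibrium has a controllable linear part and is of oscillatory or real type. There are compactly supported functions $k$, arbitrarily small in $C^\infty$, such that $\tilde h=h+k\ge0$ satisfies (A1)–(A3) with the same $E$, $U$ and $\sigma_e$, and the problem with penalty $\tilde h$ has the following properties.*

(i) *If all hidden equilibria are of oscillatory type, then $\mathcal N$ and $U\setminus\pi(\Lambda_S)$ have Hausdorff dimension at most $n-2$.*

(ii) *If some hidden equilibrium is of real type, then $\mathcal N$ has interior points.*

*For each compact $K\subset\{\tilde h>0\}$, these conclusions persist under all further smooth perturbations of $\tilde h$ that are supported in $K$ and sufficiently small in the supremum norm.*

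*Proof.* First add a small, compactly supported, nonnegative function that vanishes to infinite order on $E$, so as to make $h>0$ in a punctured neighborhood of each hidden equilibrium. This preserves the hypotheses, $E$ and $\sigma_e$. It also preserves $U$, which consists of the points that can be steered arbitrarily close to $0$ in finite time.

Call $e$ *regular* if $M\cap\Sigma_\rho^0=\emptyset$ and, for real type, $\beta_0$ has one sign on $M$. This property does not depend on $\rho$, and the sign can be made positive by reversing $z_0$. By Propositions 2.5 and 3.2, it suffices to make every hidden equilibrium regular.

*Step 1: regularity persists.* Let $k$ be supported in a fixed compact set $K\subset\{h>0\}$, with $|k|\le\varepsilon h$ and $\varepsilon<1$. The hypotheses persist, and the new value function satisfies
$$(1-\varepsilon)V\le V_k\le(1+\varepsilon)V .$$
Choose $\rho$ so small that the backward orbits of $\Sigma_\rho$ do not pass over $K$. The function (3.2) then changes by $O(\varepsilon)$. Its zero set therefore stays in any prescribed neighborhood of $M$ when $\varepsilon$ is small. This proves persistence, and it allows us to treat the hidden equilibria one at a time.

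*Step 2: choice of perturbations.* Fix $e$ and a small $\rho'$. Since $h>0$ in a punctured neighborhood of $e$, we have $J^-\ge4\kappa$ on $\Sigma_{\rho'}$ for some $\kappa>0$. Choose an open ball $D$ about $e$ such that
$$\bar D\cap\pi(\Sigma_{\rho'})=\emptyset,\qquad V>V(e)-\kappa\ \text{ on }\bar D,\qquad h>0\ \text{ on }\bar D\setminus\{e\}.$$
Take $\rho<\rho'$ so small that every orbit crossing $\Sigma_\rho$ at time $0$ lies over $D$ until time $2$. Put
$$\Omega=D\setminus\pi\big(\Lambda^u\cap\{|q|\le\rho\}\big).$$

Let $\mathcal S$ be a small neighborhood of $\Sigma_{\rho'}$ in $\{H=0,\ |q|=\rho'\}$. It is transverse to the flow in the energy level, so it is a symplectic manifold of dimension $2n-2$. For $w\in\Sigma_\rho$ and small $k\in C_c^\infty(\Omega)$, let $\Pi(w,k)$ be the point where the orbit of $H+k$ from $w$ reaches $\mathcal S$.

*Step 3: $D_k\Pi(w,0)$ is surjective.* We use the Melnikov argument familiar from Kupka–Smale theorems. Let $(z,q)$ be the unperturbed orbit from $w$, reaching $\mathcal S$ at time $T$. Take a tangent vector to $\mathcal S$ that is symplectically orthogonal to the range. Extend it to a solution $(\xi,\eta)$ of the variational equation.

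The first variation of the orbit vanishes at $t=0$ and solves the variational equation with forcing $(0,-\nabla k)$. At time $T$, it differs from $D_k\Pi(w,0)k$ by a multiple of the Hamiltonian vector field, which is symplectically orthogonal to $\mathcal S$. Differentiating its symplectic product with $(\xi,\eta)$ gives
$$\int_0^TDk(z(t))\,\xi(t)\,dt=0\qquad\text{for all }k\in C_c^\infty(\Omega).$$

Because $\Lambda^u$ is a graph over $z$, the curve $z(t)$ is an embedded arc, and it lies in $\Omega$ for $0<t<2$. Test functions vanishing on the arc show that $\xi=c(t)\dot z$ on $(0,2)$. General test functions then show that $c$ is constant there.

Subtracting $c(\dot z,\dot q)$ leaves a solution of the form $(0,\tilde\eta)$ on $(0,2)$. The variational equation says that $G^\top\tilde\eta=0$ and that $\tilde\eta$ solves the adjoint equation. By (3.1), $\tilde\eta=0$. Thus $(\xi,\eta)=c(\dot z,\dot q)$ on $[0,T]$. Transversality of $\mathcal S$ forces $c=0$, which proves surjectivity.

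*Step 4: making all departures principal.* By compactness of $\Sigma_\rho$, there is a finite-dimensional space $\mathcal K\subset C_c^\infty(\Omega)$ on which $D_k\Pi(w,k)$ is surjective for all $w$ and all small $k\in\mathcal K$.

Let $\Lambda$ be the union of the unperturbed stable manifolds of the points $(e',0)$, $e'\in E$. Then $\Lambda\cap\mathcal S$ is a countable union of submanifolds of codimension $n-1$ in $\mathcal S$. Its preimage under $\Pi$ in $\Sigma_\rho^0\times\mathcal K$ has dimension at most
$$(n-2)+\dim\mathcal K-(n-1)<\dim\mathcal K .$$
Hence $\Pi(\Sigma_\rho^0,k)\cap\Lambda=\emptyset$ for almost every small $k\in\mathcal K$.

Fix such a $k$, and consider a departure for $h+k$ through $w\in\Sigma_\rho$. On reaching $\Pi(w,k)$ it has spent more than $3\kappa$. From then on, $V_k<V_k(e)-3\kappa$ along it. On $\bar D$, however, $V_k>V_k(e)-2\kappa$. The departure therefore never returns to $\bar D$ and continues as an unperturbed orbit. Thus $\Pi(w,k)\in\Lambda$, and so $w\notin\Sigma_\rho^0$.

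*Step 5: selecting a sign.* Rename the perturbed penalty $h$. For real type, $M$ is the union of disjoint compact sets $M_\pm$ according to the sign of $\beta_0$. Suppose both are nonempty.

Take a departure through $M_+$ and continue it by departures until $0$ is reached. This is possible by (A2). Apart from an initial half-orbit in $\Lambda^u$, the chain lies in $\{V\le V(e)-\kappa'\}$ for some $\kappa'>0$. For small $\rho$, its closure is therefore disjoint from $\pi(M_-)$.

Choose a small $k\ge0$, compactly supported in $\{h>0\}$, that is positive on $\pi(M_-)$ and zero on the chain. Then $V_k\ge V$ and $V_k(e)=V(e)$. Any departure for $h+k$ satisfies
$$V(e)=J_{\mathbb R}+\int_{\mathbb R}k(x(t))\,dt+V_k(e')\ge V(e)+\int_{\mathbb R}k(x(t))\,dt,$$
where $J$ is computed with $h$. Equality must hold, so it is a departure for $h$ that avoids $\pi(M_-)$. Hence $\beta_0>0$, and $e$ is regular. ∎

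## 4. Applications

In both applications the state space is the cylinder, $h=0$, and the target is the upright rest state. The hanging rest state is denoted by $e$.

### 4.1. A pendulum on a cart

**Example 1.** Add viscous friction $\delta>0$ to the model of [11, Example 2]:
$$\dot x_1=x_2,\qquad(1+\sin^2x_1)\dot x_2=\sin x_1-x_2^2\sin x_1\cos x_1-\delta x_2-u\cos x_1 .$$
The energy $\mathcal E=\frac12(1+\sin^2x_1)x_2^2+\cos x_1$ satisfies
$$\dot{\mathcal E}=-\delta x_2^2-ux_2\cos x_1\le u^2/(4\delta).$$
This gives (A1), and LaSalle's principle gives (A2). Both equilibria are hyperbolic and have controllable linear parts, so (A3) holds.

To steer $e$ to the target, prescribe a smooth rest-to-rest path $x_1(t)$ that crosses the horizontal once and agrees with a free solution near the crossing. Then solve for $u$. Since $U$ is open and all free solutions converge to $E$, it follows that $U=X$.

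For $0<\delta<2$, the eigenvalues at $e$ are the nonreal roots of $s^2+\delta s+1$. By Theorem 2.8, a minimum energy swing-up exists from every state except $e$, and $\pi(\Lambda_S)$ contains all these states.

### 4.2. The exact threshold for a torque-driven pendulum

Let $\theta$ be the angle from the hanging position, and consider
$$\ddot\theta+\delta\dot\theta+\sin\theta=u,\qquad J=\int_0^\infty u^2/2\,dt .$$

**Theorem 4.1.** *If $0<\delta<3/\sqrt2$, then $\mathcal N=\{e\}$. If $\delta\ge3/\sqrt2$, then $\mathcal N$ is an interval of the strong stable curve of $e$ for the free pendulum, and $e$ is an interior point of this interval.*

*Proof.* Hypotheses (A1)–(A3) and $U=X$ follow as in Example 1, now with $\mathcal E=\dot\theta^2/2-\cos\theta$. Theorem 2.8 settles $\delta<2$.

Let $\delta\ge2$. The rates $\lambda\le\mu$ at $e$ satisfy $\lambda+\mu=\delta$ and $\lambda\mu=1$. Thus $\mu<2\lambda$ exactly when $\delta<3/\sqrt2$. Here $S_e=0$ and $v=u$. The coordinate change of Lemma A.1 is odd, so $F$ is odd and $G$ is even.

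*Step 1: the departures.* We use the classical time reversal identity of large deviation theory (cf. [3]),
$$\tfrac12u^2=\tfrac12(u-2\delta\dot\theta)^2+2\delta\dot{\mathcal E}.$$
A connection from $e$ to the target costs at least $4\delta$, with equality exactly when $u=2\delta\dot\theta$. By (A2), no departure returns to $e$. The departures are therefore the time reversals of the two free falls from the upright position. They are symmetric, and their vectors in (2.12) are $\beta$ and $-\beta$.

Along them $\mathcal E<1$, so $|\theta|<\pi$. Take the one with $\theta(\infty)=\pi$. It satisfies $\ddot\theta-\delta\dot\theta+\theta=\theta-\sin\theta$. For either ordering $(\kappa,\kappa')$ of $(\lambda,\mu)$, integration gives
$$\kappa\theta(t)-\dot\theta(t)=\int_t^\infty e^{\kappa'(t-s)}\big(\theta(s)-\sin\theta(s)\big)\,ds .$$
At a last zero of $\theta$, this would give $\dot\theta<0$, which is impossible. Hence $\theta>0$, and for some $c>0$,
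$$\kappa\theta-\dot\theta\ge ce^{\kappa't},\qquad t\le0 . \tag{4.1}$$

*Step 2: $\mu<2\lambda$.* Here $\beta\ne0$ and $2a>\mu$. Suppose that $A^\top\beta=-\kappa\beta$ for some $\kappa\in\{\lambda,\mu\}$. From (2.12) and $2\delta\dot\theta=-G^\top q$ we get $\dot\theta=c'e^{\kappa t}+O(e^{2at})$. Then $\kappa\theta-\dot\theta=O(e^{2at})$, contrary to (4.1). So $\beta$ and $A^\top\beta$ are linearly independent.

For small $z\in Z_e$, applying (2.13) to both departures gives $|\beta^\top e^{AT}z|\le CTe^{-2aT}$. By Lemma A.3, $\beta^\top e^{AT}z\equiv0$, and hence $z=0$. Proposition 2.5 gives $\mathcal N=\{e\}$.

*Step 3: $\mu\ge2\lambda$, location of $\mathcal N$.* Now $z_1=z_0$ and $\beta=\beta_0$ are scalars, and $\{z_1=0\}$ is the local strong stable curve. If $\beta=0$, then $\theta,\dot\theta=O(e^{2at})$, contrary to (4.1) with $\kappa'=\lambda$. Thus both departures are principal.

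Applying (2.13) with $\pm\beta$ shows that $Z_e\subset\{z_1=0\}$ near $e$. Since $S_e=0$, the calibrated process from a point of $\mathcal N$ has $p\equiv0$. It is therefore a free solution on the strong stable curve. Every later point of it also lies in $\mathcal N$, since otherwise concatenation would give an optimal process. So $\mathcal N$ is an interval of that curve containing $e$.

*Step 4: $\mu\ge2\lambda$, nonexistence near $e$.* Suppose that optimal processes exist from points $z^j(0)\to0$ with $z_1^j(0)=0$. By controllability, the first component of $G(0)$ is nonzero. Choose $\gamma$ so small that $|G(z)^\top q|\ge c|q_1|$, with $c>0$, whenever $z$ is small and $|q_2|\le\gamma|q_1|$. Apply Lemma 3.1, and omit the index $j$.

Since $G$ is even, $DG=O(|z|)$. On $[0,T_j]$, (2.11) gives
$$\dot q_1=(\lambda+O(|z|))q_1,\qquad\dot q_2=(\mu+O(|z|))q_2+O(|z|q_1^2).$$
The ratio $R=q_2/q_1^2$ therefore satisfies
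$$\dot R=(\mu-2\lambda+O(|z|))R+O(|z|).$$
Both $R(T_j)$ and $\int_0^{T_j}|z|$ are bounded, and $\mu-2\lambda\ge0$. Gronwall's inequality in backward time bounds $R(0)$ independently of $j$.

At $t=0$, the relations $H=0$ and $z_1=0$ now yield
$$\tfrac12c^2q_1^2\le\tfrac12|G^\top q|^2=q_2F_2(z)\le C|z|\,q_1^2 .$$
Since $q_1\ne0$ and $z^j(0)\to0$, this is impossible. ∎

## Appendix A. Auxiliary results

The following lemmas are standard in substance, and we include proofs in the forms used above. The first is a partial linearization of Sternberg type (cf. [7]). The second is a Butler–McGehee argument (cf. [15]).

**Lemma A.1.** *There are smooth coordinates in which (2.6) holds near $0$ and $A$ is block diagonal according to rates. The symmetric part of the block of rate $\mu$ can be taken arbitrarily close to $-\mu I$. If the original vector field is odd, so is the coordinate change.*

*Proof.* Choose $b\in(2a,2\lambda)$. Put $A$ in real Jordan form with a small nilpotent part. The two inequalities in (2.6) then hold strictly at $0$.

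Write the first component of the vector field as $A_1z_1+Q(z)$, where $Q=O(|z|^2)$. On a small ball, the flow $\phi_t$ and each of its derivatives in $z$ are $O(e^{-at})$, by induction on the variational equations. Hence $Q\circ\phi_t$ and each of its derivatives are $O(e^{-2at})$. Since $\|e^{-A_1t}\|\le Ce^{\nu t}$ for $t\ge0$, the map
$$\Psi(z)=z_1+\int_0^\infty e^{-A_1t}Q(\phi_t(z))\,dt=\lim_{t\to\infty}e^{-A_1t}(\phi_t(z))_1$$
is smooth. It satisfies $\Psi=z_1+O(|z|^2)$ and $\Psi\circ\phi_t=e^{A_1t}\Psi$, and it is odd when the vector field is. Replace $z_1$ by $\Psi$ and shrink the ball. ∎

**Lemma A.2.** *Under (A2), a bounded process of finite cost on a forward or backward half-line converges to a point of $E$.*

*Proof.* We treat $t\to\infty$; the other case is symmetric. Let $\omega$ be the limit set. Any sequence of translates $x(t_j+\cdot)$ with $t_j\to\infty$ has a subsequence converging to a zero-cost motion in $\omega$. Hence $\omega$ meets $E$.

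Suppose that $\omega$ is not a single point. Take disjoint closed balls about the points of $E$, none of which contains $\omega$. Given $e\in\omega\cap E$, choose $s_j\to\infty$ with $x(s_j)\to e$. Let $t_j>s_j$ be the next time at which $x$ reaches the boundary of the ball about $e$. Then $t_j-s_j\to\infty$, because the free solution through $e$ is constant.

A limit of $x(t_j+\cdot)$ is thus a nonconstant zero-cost motion from $e$ to a point of $\omega\cap E$. Repeating the construction produces a cycle, contrary to (A2). ∎

**Lemma A.3.** *Let $\psi\not\equiv0$ be a real exponential polynomial, and let $-\mu$ be the largest real part of the exponents occurring in it. Then $\limsup_{T\to\infty}e^{\mu T}|\psi(T)|>0$. If the real exponent $-\mu$ does not occur, then $\liminf_{T\to\infty}e^{\mu T}\psi(T)<0$.*

*Proof.* We have $\psi(T)=T^je^{-\mu T}(\tau(T)+o(1))$, where $j\ge0$ and $\tau$ is a nonzero real trigonometric polynomial with arbitrary real frequencies. The mean of $\tau^2$ is positive, which gives the first assertion.

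In the second case, $\tau$ has mean zero. If $\liminf\tau\ge0$, then $|\tau|$ has mean zero. Since $\tau$ is bounded, so does $\tau^2$, a contradiction. ∎
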